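\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EDM}{\textbf{EDM}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Near-Optimal Error Correction in a Low-Dimensional\\
Euclidean Distance Matrix in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the correction of a Euclidean distance matrix, \EDM, in which an
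unknown set of elements is wrong. The data are a dimension $d$ and an
\emph{arbitrary} symmetric $n\times n$ matrix with zero diagonal. The aim is to
find $n$ points in $\R^d$ whose squared distances disagree with the fewest
elements. Nothing is assumed about the errors or about the position of the points.

We give a randomized algorithm that comes within a factor $1+\eps$ of the minimum
after reading only $n\poly(d,1/\eps,\log n)$ elements. For fixed $d$ and $\eps$
it takes time $n\polylog n$ on a real RAM. This is sublinear in the size of the
data, and is optimal up to the logarithmic factors.

Given an upper bound $k$ on the minimum, a second randomized algorithm finds an
\emph{exact} minimizer. For fixed $d$ it reads $(n+k)\polylog n$ elements and
takes time $n\polylog n+2^{O(\sqrt k\log k)}$. The previous bound was
$n^{O(1)}+2^{O(k\log k)}$, and an exponent $o(\sqrt k)$ would give a
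subexponential algorithm for Max-Cut. Both methods rest on a reduction that
places all but $O(d^2\sqrt k)$ points of an optimal configuration and
identifies the remaining ones.
\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{Euclidean distance matrix}, \EDM, of embedding dimension $d$ has
$\binom n2$ elements but fewer than $dn$ degrees of freedom. This redundancy makes
it possible to correct wrong elements. Alfakih, Jung, Wolkowicz and
Xu~\cite{AJWX} do so when exactly one element is wrong. Their fastest method
rebuilds points in general position from a chain of small principal submatrices,
in $O(n)$ operations for fixed $d$. They also describe degenerate configurations
in which a submatrix fails to reveal the error.

We show that near-linear time in $n$ survives when both the single error and the
general position assumptions are dropped. With many errors, the natural target is
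an \EDM{} of embedding dimension at most $d$ that differs from the data in the
least number, $\opt$, of elements. Finding one is NP-hard even for
$d=1$~\cite{BFGRS}. Our main result is a randomized algorithm that, for fixed $d$
and $\eps$ and for every input, finds points with at most $(1+\eps)\opt$
disagreements in time $n\polylog n$.

A relative guarantee seems at odds with reading so little. An algorithm that
reads $o(n^2)$ elements cannot even distinguish $\opt=0$ from $\opt=1$. For
general low-rank matrices the analogous result is false, since a matrix with one
nonzero element has rank one and would have to be reproduced exactly. And uniform
sampling fails for an \EDM{} if almost all the points lie on a line, because the
few points off the line may account for the whole optimal value.

Two ideas overcome this. First, we split an approximate configuration into
\emph{layers}, each an affine basis of the points that remain. Points outside a
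heavily populated affine subspace fall into the first few layers. Sampling by
layers therefore estimates the \emph{difference} between the costs of two
solutions, although neither cost can be estimated. Second, a point that is moved
changes its distance to its own former position. This fact has no counterpart for
general low-rank matrices. It implies that moving a point of layer $j$ changes its
distance to a point in each earlier layer. So a point in a late layer with few
visible conflicts is already optimally placed. This leaves $O(d^2\sqrt{\opt})$
free points. The number of pairs among them is $O(d^4\opt)$, and so an additive
approximation on these pairs is a relative approximation for the whole matrix.

\subsection{Related Literature}

Completion of an \EDM{} from cliques by \emph{facial reduction} appears
in~\cite{KW}. It is extended to small dense noise in~\cite{DKVW} and to one gross
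error in~\cite{AJWX}.

The problem with many errors is called \emph{Euclidean metric violation
distance} by Bentert, Fomin, Golovach, Ramanujan and Saurabh~\cite{BFGRS}. They
decide whether $\opt\le k$ in time $(dk)^{O(d+k)}+n^{O(1)}$ on a real RAM. Their
algorithm is deterministic, also allows weights and deletion of points, and has a
better dependence on $d$ than ours. Polynomial-time approximation schemes for
fixed $d$ were found by Fan~\cite{Fan} and by Bhore, Dey, de Mesmay and
Newman~\cite{BDMN}, following a scheme for general low-rank
matrices~\cite{CFG}. Fan's scheme is deterministic and takes time
$f(d,\eps)(n+L)^{O(1)}$ in the bit model, where $L$ is the input length. He also
shows that constant-factor approximation is NP-hard when $d$ is part of the
input. All these algorithms read the whole matrix.

Sublinear-time relative approximation in the Frobenius norm is known when the
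input is promised to be positive semidefinite or an \EDM~\cite{MW,BW,BCW}. A
single wrong element can break that promise. In Hamming distance, approximation
schemes with few queries are known for ranking and for clustering with a fixed
number of clusters~\cite{ABE,AK}. We know of no earlier sublinear-time algorithm
with a finite approximation ratio for our problem.

Several of our tools have precedents. Reconstruction from anchors is used
in~\cite{PR}, with a square-root count of exceptional points
in~\cite[Lemma 5.7]{TT}, and with random pivots in~\cite{Fan}. Successive affine
bases are used for compression in~\cite{BFGRS}. Sampling with probability inverse
to a layer number is used in~\cite{VX}. Estimating differences of costs is central
to active learning~\cite{ABE,CD}. Lemma~\ref{lem:spheres} is
essentially~\cite[Lemma 4]{Fan}. Lemma~\ref{lem:free} adapts the placement by
blocks of~\cite[Lemma 7]{Fan}, see also~\cite{MS}, to unbounded penalties and to
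sublinear time. The main new steps are the test in Lemma~\ref{lem:test}, the
reduction in Theorem~\ref{thm:reduce}, and their combination with sampling by
layers.

\subsection{Outline and Main Results}

In Section~\ref{sect:prob} we state the problem and the real RAM model, and
introduce layers.

In Section~\ref{sect:reduce} we prove the reduction, Theorem~\ref{thm:reduce}.
Given an integer $k\ge\max\{1,\opt\}$, it finds, with probability at least $3/4$
and in time $n\poly(d,\log n)$, the positions of all but $O(d^2\sqrt k)$ specified
points of an optimal configuration.

In Section~\ref{sect:methods} we present the two methods. Given such a $k$,
Theorem~\ref{thm:exact} finds an optimal configuration with probability at least
$2/3$ in time
\[
n\poly(d,\log n)+(2dk)^{O(d^3\sqrt k)}.
\]
Our main result, Theorem~\ref{thm:main}, needs no bound $k$. With probability at
least $1-1/n$ it finds a $(1+\eps)$-approximate solution. It reads
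$n\poly(d,1/\eps,\log n)$ elements and takes time
\[
n\,(d\eps^{-1}\log n)^{O(d)}+2^{\poly(d/\eps)}.
\]

In Section~\ref{sect:hard} we give lower bounds for the number of elements read,
and conditional lower bounds for the dependence of the time on $k$ and $\eps$.
Section~\ref{sect:concl} lists what remains open.

\section{Problem Description, Layers, Theoretical Results}
\label{sect:prob}

Throughout, $n\ge2$, $d\ge1$, $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. The
constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute unless a parameter is said
to be fixed. For a statement $A$, we let $\mathbf 1[A]$ be $1$ if $A$ holds and
$0$ otherwise.

A \emph{configuration} is a list $p=(p_1,\dots,p_n)$ of points of $\R^d$, not
necessarily distinct. The matrices $(\|p_u-p_v\|^2)_{u,v}$ are the \EDM s of
embedding dimension at most $d$. Two lists of points with the same mutual
distances are \emph{congruent}: an isometry of $\R^d$ maps one to the other.

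\subsection{Main Problem Description and Model}

Let $D$ be a real symmetric $n\times n$ matrix with zero diagonal. We count
$D_{uv}$ and $D_{vu}$ as one element. An \emph{error} of a configuration $p$ is a
pair $\{u,v\}$ with $\|p_u-p_v\|^2\ne D_{uv}$. Let $\err(p)$ be the number of
errors and let $\opt=\min_p\err(p)$. We call $p$ \emph{optimal} if
$\err(p)=\opt$.

\begin{problem}[Nearest \EDM{} in Hamming distance]
\label{prob:main}
Given $d$ and access to the elements of $D$, find a configuration that is
optimal, or that has at most $(1+\eps)\opt$ errors.
\end{problem}

The output is the configuration. Any element of the corrected matrix is then
available in $O(d)$ operations.

Our algorithms are randomized and choose adaptively which elements to read. Time
is measured on a real RAM. Reading an element, an arithmetic operation, a
comparison, and drawing a uniform random number each take one step. The real
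roots of a univariate polynomial of degree $\Delta$ are available in
$\poly(\Delta)$ steps. We make no claim about bit complexity. The bounds on time
and on elements read hold in every run; only correctness is subject to chance.

We use four standard results. For the first two see~\cite[Chapters 2, 3]{DL}, and
for the last two see~\cite[Chapters 13, 14]{BPR}.
\begin{enumerate}
\item[(T1)] (Hoeffding.) The mean of $K$ independent copies of a random variable
with values in $[-a,a]$ differs from its expectation by more than $\gamma a$ with
probability at most $2e^{-K\gamma^2/2}$.
\item[(T2)] (Vapnik--Chervonenkis.) Let $\mu$ be a distribution on a finite set,
and let $\mu_t$ be the empirical distribution of $t$ independent samples. If a
family $\mathcal A$ of subsets has at most $S$ distinct traces on any $t$ points,
then $\E\max_{A\in\mathcal A}|\mu_t(A)-\mu(A)|\le2\sqrt{2\ln(2S)/t}$.
\item[(T3)] A list of $s$ polynomials of degree at most $\Delta\ge2$ in $a$ real
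variables takes at most $(s\Delta)^{O(a)}$ sign vectors in $\{-,0,+\}^s$. A point
realizing each of them can be found in total time $(s\Delta)^{O(a)}$.
\item[(T4)] Consider a formula over $\R$ with at most two blocks of quantifiers,
$a$ variables in all, and $s$ polynomials of degree at most $2$. An equivalent
quantifier-free formula can be found in time $(2s)^{\poly(a)}$. The number and the
degrees of its polynomials obey the same bound.
\end{enumerate}
We also note that, for $a\ge1$,
\begin{equation}
\label{eq:logs}
(2\log n)^a\le n+2^{4a^2}.
\end{equation}
Indeed, $a\log(2\log n)\le2a\sqrt{\log n}\le\max\{\log n,4a^2\}$.

\subsection{Results on Bisectors, Spheres and Layers}

\begin{lemma}
\label{lem:bisector}
For $x,y\in\R^d$, the function $f(z)=\|z-x\|^2-\|z-y\|^2$ is affine. If $x$ and
$y$ have the same distance to each point of a set $S$, then they have the same
distance to each point of $\aff S$. If in addition $y\in\aff S$, then $x=y$.
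\end{lemma}
\begin{proof}
The terms $\|z\|^2$ cancel, and $f(y)=\|x-y\|^2$.
\end{proof}

Consider $K$ \emph{sphere equations} $\|x-y_i\|^2=\rho_i$ in the unknown
$x\in\R^d$, with $\rho_i\in\R$. A \emph{penalty} is a function
\[
a(x)=\sum_{i=1}^K\omega_i\,\mathbf 1\big[\|x-y_i\|^2\ne\rho_i\big],
\qquad\omega_i\ge0.
\]
Call $I\subseteq[K]$ \emph{feasible} if its equations have a common solution. For
feasible $I\neq\emptyset$ the solution set is compact, and we let $\xi_I$ be its
lexicographically smallest point. Put $\xi_\emptyset=0$.

\begin{lemma}
\label{lem:spheres}
As $x$ ranges over $\R^d$, the set $I(x)$ of equations that it satisfies takes at
most $(K+1)^{d+1}$ values. A penalty attains its minimum at some $\xi_I$ with
$|I|\le d+1$. The minimizer $\xi_I$ with the first such $I$, in a fixed order of
the subsets, is found in time $(K+1)^{d+2}\poly(d)$. We call it the
\emph{canonical minimizer}.
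\end{lemma}
\begin{proof}
If $I(x)\ne\emptyset$, keep one of its equations and subtract it from the others.
This gives a consistent linear system, which is equivalent to at most $d$ of its
rows. So some $I\subseteq I(x)$ with $|I|\le d+1$ has the same solution set as
$I(x)$. The same holds trivially if $I(x)=\emptyset$.

The set $I$ determines $I(x)$, which consists of the equations that hold on that
whole solution set. Also $I(\xi_I)\supseteq I(x)$, and so $a(\xi_I)\le a(x)$.
Finally, the solution set of a nonempty $I$ is the intersection of one sphere with
an affine subspace. Hence feasibility and $\xi_I$ are obtained by linear algebra
and square roots.
\end{proof}

\begin{definition}[layers]
A \emph{layering} of nonzero vectors $z_1,\dots,z_n\in\R^r$ is a map
$\lambda:[n]\to[n]$ such that, for every $j$, the vectors with $\lambda(u)=j$ form
a basis of the span of the vectors with $\lambda(u)\ge j$. We write
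\[
L_j=\{u:\lambda(u)\le j\},\qquad
\Lambda=\sum_{u=1}^n\frac1{\lambda(u)},\qquad
\pi_u=\frac1{\Lambda\lambda(u)} .
\]
Thus $\pi$ is a probability distribution on $[n]$.
\end{definition}

\begin{lemma}
\label{lem:layers}
A layering can be found in time $n\poly(r,\log n)$. It satisfies $|L_j|\le rj$ and
$\Lambda\le r(1+\ln n)$. If a linear function is nonzero at $z_u$, then it is
nonzero at $z_{u'}$ for at least $\lambda(u)$ indices $u'$.
\end{lemma}
\begin{proof}
Insert the vectors one at a time, each into the first layer whose span does not
contain it. The layers stay independent and their spans stay nested. So the result
is a layering, and each insertion can use binary search. The two bounds hold
because a layer has at most $r$ members. For each $j\le\lambda(u)$, the vector
$z_u$ lies in the span of layer $j$. Hence a linear function that is nonzero at
$z_u$ is nonzero somewhere in layer $j$.
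\end{proof}

\section{Reduction to $O(d^2\sqrt k)$ Free Points}
\label{sect:reduce}

In this section we are given a positive integer $k$. The guarantees assume
$k\ge\opt$, but the bounds on time and on elements read do not. Set
\[
w=\lceil15d\sqrt k\,\rceil\le16d\sqrt k,\qquad g=32w .
\]

\subsection{A First Configuration using Random Pivots}

\begin{lemma}
\label{lem:pivots}
In time $n\poly(d)$ we can find a configuration $q$ with the following property.
If $k\ge\opt$, then with probability at least $7/9$,
\begin{equation}
\label{eq:close}
\text{there is an optimal $p$ for which } X:=\{u:p_u\ne q_u\}
\text{ has at most $w$ members.}
\end{equation}
\end{lemma}
\begin{proof}
We maintain a set $B$ of pivots with positions $q_b$, starting from
$B=\emptyset$. Call $v$ \emph{placed} if the system
\begin{equation}
\label{eq:pivots}
\|y-q_b\|^2=D_{vb},\qquad b\in B,
\end{equation}
has a solution $y\in\aff\{q_b:b\in B\}$, and \emph{open} otherwise. Such a
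solution is unique by Lemma~\ref{lem:bisector}, and is found by linear algebra.
Initially every index is open. Pivots are always placed.

Let $M=3(d+2)\sqrt k$. While more than $M$ indices are open, draw an open $v$
uniformly at random. If \eqref{eq:pivots} has no solution in $\R^d$, stop.
Otherwise make $v$ a pivot, with any solution as $q_v$. Since $v$ was open, the
pivots remain affinely independent, and so there are at most $d+2$ draws. At the
end, give each placed index its solution and each open index the position $0$.

Fix an optimal $p$, and let $e_v$ be the number of its errors that contain $v$.
Then $\sum_ve_v\le2k$. Let $S_i$ be the sum of $e_v$ over the first $i$ draws, or
over all draws if there are fewer. Each draw is uniform on more than $M$ indices,
so $\E S_i\le2ki/M$. Given the past, draw $i+1$ forms an error of $p$ with an
earlier draw with probability at most $S_i/M$. So this ever happens with
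probability at most
\[
\sum_{i=1}^{d+1}\frac{2ki}{M^2}=\frac{k(d+1)(d+2)}{M^2}\le\frac19 .
\]
Also $\E S_{d+2}\le\frac23\sqrt k$, so $S_{d+2}>6\sqrt k$ with probability at most
$1/9$.

Suppose that neither event occurs. At every stage $(q_b)_{b\in B}$ and
$(p_b)_{b\in B}$ have the same distances, so $q_b=\phi(p_b)$ for an isometry
$\phi$. For the next draw $v$, the point $\phi(p_v)$ solves \eqref{eq:pivots}.
Hence the process ends with at most $M$ open indices. Take the final $\phi$. If
$v$ is placed and forms no error with a pivot, then $q_v=\phi(p_v)$ by
Lemma~\ref{lem:bisector}. Thus the optimal configuration $\phi(p)$ differs from
$q$ in at most $M+6\sqrt k\le w$ indices.
\end{proof}

\subsection{Testing a Position against the Layers}

The algorithm knows $q$, but neither $p$ nor $X$. Let $\lambda$ be a layering of
the vectors $(1,q_u)\in\R^{d+1}$. For $x,y\in\R^d$ and $v\in[n]$, define
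\[
N(x,y)=\{u:\|x-q_u\|\ne\|y-q_u\|\},\qquad
F(v,y)=\{u:\|y-q_u\|^2\ne D_{uv}\}.
\]
The first set consists of the indices that distinguish $x$ from $y$. The second
consists of those that conflict with the position $y$ for $v$. By
Lemmas~\ref{lem:bisector} and~\ref{lem:layers},
\begin{equation}
\label{eq:key}
u\in N(x,y)\quad\Longrightarrow\quad\lambda(u)\le|N(x,y)| .
\end{equation}

\begin{lemma}
\label{lem:test}
Given $v\in[n]$ and $y\in\R^d$, we can compute in time $\poly(d,\log n)$ an integer
$\tau=\tau(v,y)\ge g$ with the following property. If $p$ is as in
\eqref{eq:close}, then with probability at least $1-1/(100n)$,
\begin{equation}
\label{eq:test}
N(p_v,y)\subseteq L_\tau\qquad\text{and}\qquad\tau\le\max\{g,\,16|F(v,y)|\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $F=F(v,y)$. Let $J$ be the set of numbers $g,2g,4g,\dots$ that are less than
$2n$. For each $j\in J$, estimate $|F\cap L_j|$ from $O(d^2\log n)$ uniform
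samples of $L_j$. Since $|L_j|\le(d+1)j$, (T1) shows that, with the stated
probability, the estimate is within $j/16$ for every $j\in J$. Assume this.

Let $\tau$ be the largest $j\in J$ whose estimate exceeds $j/8$, and let $\tau=g$
if there is none. In the former case $|F|>\tau/16$. This proves the second claim.

Suppose that the first claim fails. Write $N=N(p_v,y)$ and
$\ell=\max_{u\in N}\lambda(u)$. Then $g\le\tau<\ell\le n$, and $|N|\ge\ell$ by
\eqref{eq:key}. Choose $j\in J$ with $\ell\le j<2\ell$. As $N\subseteq L_j$ and
$j>\tau$,
\[
|F\cap N|\le|F\cap L_j|\le\frac j8+\frac j{16}<\frac{3\ell}8 .
\]
Now change $p$ by moving $p_v$ to $y$. Only pairs $\{u,v\}$ with $u\ne v$ are
affected, and there are three cases.
\begin{enumerate}
\item If $u\notin X\cup N$, then $p_u=q_u$ and the distance does not change.
\item If $u\in N\setminus(X\cup F)$, then the squared distance changes and its new
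value is $D_{uv}$. So an error is removed. There are at least $5\ell/8-w-1$ such
$u\ne v$.
\item Every other $u$ lies in $X\cup(F\cap N)$. These indices create at most
$w+3\ell/8$ errors.
\end{enumerate}
The number of errors drops by at least $\ell/4-2w-1$, which is positive since
$\ell>32w$. This contradicts the optimality of $p$.
\end{proof}

\subsection{Identifying the Free Points}

\begin{theorem}
\label{thm:reduce}
Given a positive integer $k$, we can find in time $n\poly(d,\log n)$ a
configuration $q$ and a nonempty set $U\subseteq[n]$ with the following property.
If $k\ge\opt$, then with probability at least $3/4$,
\[
|U|\le1100\,d^2\sqrt k,
\]
and there is an optimal configuration $p$, as in \eqref{eq:close}, with $p_u=q_u$
for all $u\notin U$.
\end{theorem}
\begin{proof}
Find $q$ by Lemma~\ref{lem:pivots} and compute its layering. With fresh random
samples compute $\tau_v=\tau(v,q_v)$ for every $v$, and set
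\[
U=\{v:\lambda(v)\le\tau_v\}.
\]
This set contains the first layer. With probability at least $7/9-1/100>3/4$,
\eqref{eq:close} holds and \eqref{eq:test} holds in all $n$ tests, for one fixed
$p$. Assume this.

If $p_v\ne q_v$, then $v$ itself belongs to $N(p_v,q_v)$. So
$\lambda(v)\le\tau_v$, that is, $v\in U$.

It remains to count $U$. At most $(d+1)g$ indices have $\lambda(v)\le g$, and at
most $w$ lie in $X$. Any other $v\in U$ has $\tau_v>g$, and so
$|F(v,q_v)|>2w$ by \eqref{eq:test}. As $p_v=q_v$, each
$u\in F(v,q_v)\setminus X$ gives an error $\{u,v\}$ of $p$. Thus $v$ lies in more
than $w$ errors of $p$. At most $2k/w\le w$ indices do so. Therefore
\[
|U|\le32(d+1)w+2w\le66dw\le1100\,d^2\sqrt k.\qedhere
\]
\end{proof}

\begin{remark}[facial reduction]
A known principal submatrix of order $n-m$ and embedding dimension $t$ confines
the centered Gram matrix of an \EDM{} to a face of the semidefinite cone of order
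$m+t$~\cite[Theorem 2.3]{KW}. Theorem~\ref{thm:reduce} supplies such a submatrix of
a nearest \EDM, even though the corresponding block of the data may contain
errors. It therefore identifies a face of order $O(d^2\sqrt k)$ that contains an
optimal Gram matrix.
\end{remark}

\section{Two Correction Methods and their Complexity}
\label{sect:methods}

Let $q,\lambda,U$ be as in Theorem~\ref{thm:reduce}. Put $m=|U|$ and
$C=[n]\setminus U$. For $v\in U$ and $y\in\R^d$, let $c_v(y)=|F(v,y)\cap C|$. We
write $\err_S$ for the number of errors inside an index set $S$. Every
configuration $x$ that equals $q$ on $C$ satisfies
\begin{equation}
\label{eq:split}
\err(x)=\err_C(q)+\sum_{v\in U}c_v(x_v)+\err_U(x).
\end{equation}

\subsection{Sampling the Rows of the Free Points}

Draw $u_1,\dots,u_K$ independently from $\pi$, and define
\[
\tilde c_v(y)=\frac1K\sum_{i=1}^K\frac{\mathbf 1[u_i\in F(v,y)\cap C]}{\pi_{u_i}},
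\qquad v\in U.
\]
Each $\tilde c_v$ is a penalty with at most $K$ equations. All of them are known
after reading $mK$ elements.

\begin{lemma}
\label{lem:rows}
Let $0<\gamma\le1/2$. For a suitable $K=O(d^3\gamma^{-2}\log^3n)$, with probability
at least $0.99$ we have, for all $v\in U$ and all $x,y\in\R^d$,
\begin{equation}
\label{eq:rows}
\big|\big(\tilde c_v(x)-\tilde c_v(y)\big)-\big(c_v(x)-c_v(y)\big)\big|
\le\gamma\big(c_v(x)+c_v(y)+m\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $v,x,y$ and let $N=N(x,y)$. For $u\in N$, at most one of $\|x-q_u\|^2$ and
$\|y-q_u\|^2$ equals $D_{uv}$. Hence $|N|\le c_v(x)+c_v(y)+m$.

The difference $\tilde c_v(x)-\tilde c_v(y)$ is a mean of $K$ independent terms,
each with expectation $c_v(x)-c_v(y)$. A term is zero unless $u_i\in N$. In that
case its absolute value is at most $\Lambda\lambda(u_i)\le\Lambda|N|$, by
\eqref{eq:key}. By (T1), \eqref{eq:rows} fails with probability at most
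$2\exp(-K\gamma^2/(2\Lambda^2))$.

Inequality \eqref{eq:rows} depends on $x$ and $y$ only through $F(v,x)$ and
$F(v,y)$. By Lemma~\ref{lem:spheres} there are at most $n(n+1)^{2d+2}$ cases. As
$\Lambda=O(d\log n)$, the union bound completes the proof.
\end{proof}

\subsection{Exact Correction}

\begin{theorem}
\label{thm:exact}
Given an integer $k\ge\max\{1,\opt\}$, we can find an optimal configuration with
probability at least $2/3$. The algorithm reads $(n+k)\poly(d,\log n)$ elements
and takes time
\[
n\poly(d,\log n)+(2dk)^{O(d^3\sqrt k)} .
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reduce}, and then Lemma~\ref{lem:rows} with $\gamma=1/2$.
For $v\in U$, let $y_v$ be the canonical minimizer of $\tilde c_v$, and compute
$\sigma_v=\tau(v,y_v)$ with fresh samples. All these steps succeed with probability
at least $3/4-2/100>2/3$. Assume that they do, and let $p$ be as in
Theorem~\ref{thm:reduce}.

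Since $\tilde c_v(y_v)\le\tilde c_v(p_v)$, inequality \eqref{eq:rows} gives
$c_v(y_v)\le3c_v(p_v)+m$. Thus $|F(v,y_v)|\le3c_v(p_v)+2m$. Also
$\sum_{v\in U}c_v(p_v)\le k$ by \eqref{eq:split}. So \eqref{eq:test} yields
\begin{equation}
\label{eq:sigma}
\sum_{v\in U}\sigma_v\le gm+48k+32m^2=O(d^4k).
\end{equation}
The algorithm gives up as soon as the bound on $m$ or the bound \eqref{eq:sigma}
is exceeded. Hence we may use both bounds in every run.

Call a configuration $x$ \emph{admissible} if it equals $q$ on $C$ and
\begin{equation}
\label{eq:admissible}
\|x_v-q_u\|^2=\|y_v-q_u\|^2\qquad\text{whenever }v\in U,\ \lambda(u)=\sigma_v+1 .
\end{equation}
By \eqref{eq:test}, $p$ is admissible. The affine hull of a layer contains all
later layers. So by Lemma~\ref{lem:bisector}, the equality in
\eqref{eq:admissible} extends to every $u$ with $\lambda(u)>\sigma_v$. It follows
that, on admissible configurations, $\err(x)$ is a constant plus the number of
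errors among the pairs
\[
\{u,v\}\quad\text{with}\quad v\in U,\quad u\in U\cup L_{\sigma_v}.
\]
By \eqref{eq:sigma} there are $O(d^5k)$ such pairs, and we read their elements.

These pairs and the equations \eqref{eq:admissible} give $O(d^5k)$ quadratic
polynomials in the $dm=O(d^3\sqrt k)$ coordinates of the free points. By (T3) we
find a point for every sign vector in time $(2dk)^{O(d^3\sqrt k)}$. We return an
admissible one with the fewest errors among these pairs. It is at least as good as
$p$, and so is optimal.

Finding the $y_v$ takes time $m(2d)^{O(d)}(2\log n)^{O(d)}$. A product of three
nonnegative numbers is at most the sum of their cubes. So by \eqref{eq:logs} this
time is at most $m^3+n+2^{O(d^2)}$. All other steps are within the stated bounds.
\end{proof}

In particular, one can decide whether $\opt\le k$, with one-sided error, by
counting the errors of the output in $O(dn^2)$ further steps.

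\subsection{Approximate Placement of the Free Points}

When $k$ is large, we cannot afford to read all pairs in $U$, nor to treat all
their coordinates as unknowns. The next lemma uses a number of unknowns that does
not depend on $m$.

\begin{lemma}
\label{lem:free}
Let $0<\gamma\le1/2$. For each $v\in U$, let $a_v$ be a given penalty with at most
$K=\poly(d,1/\gamma,\log n)$ equations. For $x=(x_v)_{v\in U}$, let
\[
\Psi(x)=\sum_{v\in U}a_v(x_v)+\err_U(x).
\]
With probability at least $3/4$, we can find $x$ with
$\Psi(x)\le\min\Psi+\gamma m^2$. The algorithm reads $n\poly(d,1/\gamma,\log n)$
elements and takes time
$n(d\gamma^{-1}\log n)^{O(d)}+(2\log n)^{\poly(d/\gamma)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a family of placements.}
Let $s=\lceil64/\gamma\rceil$. Choose $t=\poly(d/\gamma)$ so that the bound in
(T2), with $S=(t+1)^{d+1}$, is at most $\gamma/64$. Split $U$ into blocks
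$U_1,\dots,U_s$, possibly empty, of size at most $\lceil m/s\rceil$. Draw
independent uniform indices $T_{li}\in U$, for $l\in[s]$ and $i\in[t]$.

Let $\theta=(\theta_{li})\in\R^{dst}$ be a list of points, to be thought of as
guessed positions of the $T_{li}$. For $v\in U_l$, let $x_v(\theta)$ be the
canonical minimizer of the penalty
\[
h_v(y)=a_v(y)+\frac mt\sum_{i:\,T_{li}\ne v}
\mathbf 1\big[\|y-\theta_{li}\|^2\ne D_{vT_{li}}\big].
\]
This uses at most $mt$ elements of $D$. Since $a_v\le h_v\le a_v+m$,
\begin{equation}
\label{eq:bounded}
0\le a_v(x_v(\theta))-\min a_v\le m .
\end{equation}

\emph{Step 2: the family contains a good placement.}
Let $z^0$ minimize $\Psi$. For $l=1,\dots,s$, set $\theta^*_{li}=z^{l-1}_{T_{li}}$.
Obtain $z^l$ from $z^{l-1}$ by moving each $v\in U_l$ to $x_v(\theta^*)$. This is
well defined, because that point depends only on
$\theta^*_{l1},\dots,\theta^*_{lt}$. Then $z^s=x(\theta^*)$, and $z^{l-1}$ is
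independent of $T_{l1},\dots,T_{lt}$.

For $v\in U_l$, let
\[
H_v(y)=a_v(y)+\big|\{u\in U\setminus\{v\}:\|y-z^{l-1}_u\|^2\ne D_{uv}\}\big| .
\]
Condition on $z^{l-1}$ and take $\theta=\theta^*$. By Lemma~\ref{lem:spheres} and
(T2), $\E\max_y|h_v(y)-H_v(y)|\le\gamma m/64$. As $z_v^l$ minimizes $h_v$,
\[
\E\big[H_v(z^l_v)-H_v(z^{l-1}_v)\big]\le\gamma m/32 .
\]
Compare $\Psi(z^l)-\Psi(z^{l-1})$ with
$\sum_{v\in U_l}\big(H_v(z^l_v)-H_v(z^{l-1}_v)\big)$. The penalties, and the pairs
that are not inside $U_l$, contribute equally to both. A pair inside $U_l$
contributes at most $1$ to the first and at least $-2$ to the second. So the first
exceeds the second by at most $3\binom{|U_l|}2\le2|U_l|m/s$. Summing over $l$,
\[
\E\big[\Psi(z^s)-\min\Psi\big]\le\frac{\gamma m^2}{32}+\frac{2m^2}s
\le\frac{\gamma m^2}{16}.
\]
By Markov's inequality, with probability at least $7/8$,
\begin{equation}
\label{eq:family}
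\min_\theta\Psi(x(\theta))\le\min\Psi+\gamma m^2/2 .
\end{equation}

\emph{Step 3: choosing $\theta$ from a sample.}
Fix the $T_{li}$. For $(u,v)\in U\times U$, let
\[
\psi_{uv}(\theta)=\frac{a_v(x_v(\theta))-\min a_v}m
+\frac12\,\mathbf 1\big[\|x_u(\theta)-x_v(\theta)\|^2\ne D_{uv}\big].
\]
Then $0\le\psi_{uv}\le3/2$ by \eqref{eq:bounded}, and
$\Psi(x(\theta))=\sum_v\min a_v+\sum_{u,v}\psi_{uv}(\theta)$.

The value $\psi_{uv}(\theta)$ is determined by the truth values of the following
$(K+t+1)^{O(d)}$ statements, in which $I,I'$ are sets of at most $d+1$ equations:
\begin{enumerate}
\item a set $I$ of equations of $h_u$, or of $h_v$, is feasible;
\item such an $I$ is feasible and $\xi_I$ satisfies a specified equation of the
same penalty;
\item a set $I$ from $h_u$ and a set $I'$ from $h_v$ are feasible, and
$\|\xi_I-\xi_{I'}\|^2=D_{uv}$.
\end{enumerate}
Indeed, the first two kinds determine which sets give the canonical minimizers,
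and the value $a_v(x_v(\theta))$. The third kind then determines the second term
of $\psi_{uv}$.

Each statement is an $\exists\forall$ formula, where the universal quantifier
expresses lexicographic minimality. It has $O(d)$ quantified variables, involves
$O(d^2)$ coordinates of $\theta$, and uses $O(d)$ polynomials of degree at most
$2$. By (T4), $\psi_{uv}(\theta)$ is determined by the signs of
$Q=(K+t+1)^{O(d)}2^{\poly(d)}$ computable polynomials in $\theta$, of degree at
most $\Delta=2^{\poly(d)}$.

By (T3), the array $(\psi_{uv}(\theta))_{u,v}$ takes at most
$(m^2Q\Delta)^{O(dst)}$ values. The logarithm of this number is
$\poly(d,1/\gamma,\log n)$. Draw $R=\poly(d,1/\gamma,\log n)$ independent uniform
pairs $(u,v)$ and read their elements. By (T1) and the union bound, with
probability at least $7/8$ the sample mean of $\psi_{uv}(\theta)$ is within
$\gamma/4$ of its mean over $U\times U$, for all $\theta$ at once.

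Apply (T3) to the $RQ$ polynomials of the sampled pairs, and evaluate the sample
mean at each point obtained. This finds a minimizer $\hat\theta$ of the sample
mean in time $(RQ\Delta)^{O(dst)}\le(2\log n)^{\poly(d/\gamma)}$. We have
\[
\Psi(x(\hat\theta))\le\min_\theta\Psi(x(\theta))+\gamma m^2/2 .
\]
Together with \eqref{eq:family} this proves the guarantee. Finally,
Lemma~\ref{lem:spheres} computes $x(\hat\theta)$ in time
$m(K+t+1)^{d+2}\poly(d)$.
\end{proof}

\subsection{Comparing Two Configurations}

We do not know $\opt$, and so we try several values of $k$. We then have to
choose among the results without counting their errors.

\begin{lemma}
\label{lem:compare}
Let $x,y$ be configurations and let $0<\gamma,\delta\le1/3$. We can select one of
them so that, with probability at least $1-\delta$, it has at most
$(1+3\gamma)\min\{\err(x),\err(y)\}$ errors. The algorithm reads
$\poly(d,1/\gamma,\log(n/\delta))$ elements and takes time
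$n\poly(d,1/\gamma,\log(n/\delta))$.
\end{lemma}
\begin{proof}
The number $G_{uv}=\|x_u-x_v\|^2-\|y_u-y_v\|^2$ is a bilinear function of $z_u$
and $z_v$, where
\[
z_u=\big(1,\ x_u,\ y_u,\ \|x_u\|^2-\|y_u\|^2\big)\in\R^{2d+2}.
\]
In this proof $\lambda,\Lambda,\pi$ refer to a layering of these vectors. Put
$E=\err(x)+\err(y)$. If $G_{uv}\ne0$, then $\{u,v\}$ is an error of $x$ or of $y$.
So $G_{uv}\ne0$ for at most $2E$ ordered pairs.

Suppose that $G_{uv}\ne0$. By Lemma~\ref{lem:layers}, at least $\lambda(u)$ rows
of $G$ are nonzero in column $v$. By the same lemma, each of these rows is nonzero
in at least $\lambda(v)$ columns. Hence $\lambda(u)\lambda(v)\le2E$.

Draw $u$ and $v$ independently from $\pi$, and let
\[
Z=\frac{\mathbf 1[\|x_u-x_v\|^2\ne D_{uv}]-\mathbf 1[\|y_u-y_v\|^2\ne D_{uv}]}
{2\pi_u\pi_v}.
\]
Then $\E Z=\err(x)-\err(y)$. Since $Z=0$ unless $G_{uv}\ne0$, we have
$|Z|\le\Lambda^2E$. By (T1), the mean of $O(\Lambda^4\gamma^{-2}\log(1/\delta))$
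copies of $Z$ is within $\gamma E$ of $\E Z$ with probability at least $1-\delta$.

Select $x$ if this mean is at most $0$, and $y$ otherwise. If $x$ is selected,
then $\err(x)-\err(y)\le\gamma E$, and so
$\err(x)\le\frac{1+\gamma}{1-\gamma}\err(y)\le(1+3\gamma)\err(y)$. The other case
is symmetric.
\end{proof}

\subsection{Approximate Correction in Sublinear Time}

\begin{theorem}
\label{thm:main}
Let $D$ be any real symmetric $n\times n$ matrix with zero diagonal, let $d\ge1$,
and let $0<\eps\le1/2$. With probability at least $1-1/n$, we can find a
configuration $x$ in $\R^d$ with
\[
\err(x)\le(1+\eps)\opt .
\]
The algorithm reads $n\poly(d,1/\eps,\log n)$ elements of $D$ and takes time
\[
n\,(d\eps^{-1}\log n)^{O(d)}+2^{\poly(d/\eps)} .
\]
\end{theorem}
\begin{proof}
Let $\gamma=\eps/(10^8d^4)$. A \emph{trial} with parameter $k$ has three steps.
\begin{enumerate}
\item Find $q$ and $U$ by Theorem~\ref{thm:reduce}.
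\item Form the penalties $\tilde c_v$ of Lemma~\ref{lem:rows}.
\item Place the points of $U$ by Lemma~\ref{lem:free} with $a_v=\tilde c_v$, and
set $x_u=q_u$ for $u\in C$.
\end{enumerate}
Run $\lceil\log n\rceil+1$ independent trials for each power of two $k$ with
$1\le k\le n^2$.

Consider the least power of two $k\ge\max\{1,\opt\}$. In a trial with this $k$, all
three steps succeed with probability at least
$\frac34\cdot0.99\cdot\frac34>\frac12$. Suppose that they do, and let $p$ be as in
Theorem~\ref{thm:reduce}. By \eqref{eq:split}, \eqref{eq:rows} and
Lemma~\ref{lem:free},
\begin{align*}
\err(x)-\err(p)
&\le\Psi(x)-\Psi(p)+\gamma\sum_{v\in U}\big(c_v(x_v)+c_v(p_v)+m\big)\\
&\le2\gamma m^2+\gamma\big(\err(x)+\err(p)\big).
\end{align*}
As $m\le1100d^2\sqrt k$, we have $2\gamma m^2\le\eps k/40$. Therefore
\[
(1-\gamma)\err(x)\le(1+\gamma)\opt+\eps k/40 .
\]
If $\opt=0$, then $k=1$ and $\err(x)<1$, so $\err(x)=0$. Otherwise $k\le2\opt$. In
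both cases $\err(x)\le(1+\eps/3)\opt$. With probability at least $1-1/(2n)$, some
trial produces such an $x$.

Let $\nu=O(\log^2n)$ be the total number of trials. Go through their outputs in
order and keep one of them. Compare it with each new output by
Lemma~\ref{lem:compare}, with accuracy $\eps/(12\nu)$ and failure probability
$1/(2n\nu)$, and keep the one selected. If all comparisons succeed, the final
configuration is worse than the best output by a factor at most
\[
\Big(1+\frac{\eps}{4\nu}\Big)^\nu\le e^{\eps/4}\le1+\frac\eps3 .
\]
Since $(1+\eps/3)^2\le1+\eps$, the guarantee follows.

Every trial has $m\le n$, whether or not $k\ge\opt$. So the bounds in the lemmas
add up to $n\poly(d,1/\eps,\log n)$ elements read, and to time
$n(d\eps^{-1}\log n)^{O(d)}+(2\log n)^{\poly(d/\eps)}$. Now apply
\eqref{eq:logs}.
\end{proof}

\begin{cor}[recovery of the true \EDM]
Let $D$ be obtained by changing $k$ elements of an \EDM{} $\hat D$ of embedding
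dimension at most $d$. Suppose that every other such \EDM{} differs from $\hat D$
in more than $(2+\eps)k$ elements. Then the algorithm of Theorem~\ref{thm:main}
returns a configuration of $\hat D$ with probability at least $1-1/n$, without
being told $k$.
\end{cor}
\begin{proof}
As $\opt\le k$, the \EDM{} of the output differs from $\hat D$ in at most
$(1+\eps)k+k$ elements.
\end{proof}

The output is also exactly optimal whenever $\opt<1/\eps$ and the algorithm
succeeds. With $\eps=1/2$ this covers a single error in any configuration,
including the degenerate ones of~\cite{AJWX}. If there are several nearest \EDM s,
one of them is returned.

\section{Hard Cases; Lower Bounds}
\label{sect:hard}

\subsection{Most Points in a Hyperplane}

Let $h\ge1$ and $n\ge(4d+1)h$. Call $h$ of the indices \emph{signs}. Split the
others into $d$ groups, each with at least $4h$ \emph{anchors}. Assign to the
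groups the \emph{sites} $0,\mathbf e_1,\dots,\mathbf e_{d-1}$, where the
$\mathbf e_i$ are the unit vectors of $\R^d$. A configuration is \emph{standard}
if each anchor is at its site and each sign is at $\mathbf e_d$ or $-\mathbf e_d$.

A pair that contains an anchor has the same squared distance, $0$, $1$ or $2$, in
all standard configurations. Let this be its element of $D$. The elements between
two signs are arbitrary. Then $\opt\le\binom h2$.

\begin{lemma}
\label{lem:standard}
Every optimal configuration for such a $D$ is congruent to a standard one.
\end{lemma}
\begin{proof}
Let $p$ be optimal, so that it has at most $h^2/2$ errors. Choose one anchor
uniformly from each group, independently. Two chosen anchors form an error with
probability at most $(h^2/2)/(4h)^2=1/32$. The expected number of errors that
contain a chosen anchor is at most $h/4$. So for some choice there is no error
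between chosen anchors, and at most $h/2$ errors contain one.

After an isometry, the chosen anchors are at their sites. An anchor that is not at
its site forms an error with the chosen anchor of its group. Hence at most $h/2$
anchors are misplaced. A misplaced anchor lies in at least $4h-h/2$ errors within
its group. At its site it would lie in at most $h/2+h$ errors. By optimality, no
anchor is misplaced.

Only $\pm\mathbf e_d$ have the distances to all the sites that are prescribed for
a sign. So a sign placed elsewhere lies in at least $4h$ errors, while at
$\mathbf e_d$ it would lie in fewer than $h$.
\end{proof}

\subsection{Limits on Elements Read and on Time}

\begin{theorem}
\label{thm:lower}
Fix $d\ge1$. Consider algorithms for Problem~\ref{prob:main} that succeed with
probability at least $2/3$.
\begin{enumerate}
\item An algorithm with any finite approximation ratio reads at least $n/6$
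elements in expectation on some input with $\opt=0$.
\item Let $16\le k\le n^2/(4d+1)^2$. An algorithm that finds an optimal
configuration whenever $\opt\le k$ reads $\Omega(k)$ elements in expectation on
some such input.
\item Suppose that, for matrices with elements in $\{0,1,2,4,9\}$, there is an
exact algorithm with time $2^{o(\sqrt k)}n^{O(1)}$ given $k\ge\opt$, or a
$(1+\eps)$-approximation with time $2^{o(1/\sqrt\eps)}n^{O(1)}$. Then Max-Cut on
$h$ vertices has a randomized algorithm with time $2^{o(h)}$ in the same model of
computation.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that two inputs have no acceptable output in common. Run the algorithm on
both with the same random choices. The outputs differ with probability at least
$1/3$. So, on the first input, it reads an element at which the inputs differ with
probability at least $1/3$. We use this in the first two parts.

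1. Compare $D=0$ with the \EDM{} in which point $v$ is at $\mathbf e_1$ and all
other points are at $0$. Both have $\opt=0$. So on $D=0$ each row is touched with
probability at least $1/3$. Each element lies in two rows.

2. Let $b=\lfloor(\sqrt k-1)/3\rfloor$ and $h=3b+1$. Then $n\ge(4d+1)h$ and
$\binom h2\le k$. Split the signs into sets $A$ and $B$ of sizes $2b+1$ and $b$.
Let the elements inside $A$ be $0$ and those between distinct members of $B$ be
$9$. For each $v\in B$, let $b+1$ of the elements $D_{uv}$, $u\in A$, be $0$, and
let the other $b$ be $4$.

Consider an optimal standard configuration. Suppose that the smaller side of $A$
has $j\ge1$ members. Reflecting them removes at least $j(b+1)$ errors and creates
at most $jb$. So all of $A$ is at one point. The pairs inside $B$ are always
errors, and so each $v\in B$ follows the majority of its elements and joins $A$.
If one zero element $D_{uv}$, with $u\in A$ and $v\in B$, is changed to $4$, the
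same argument puts $v$ opposite to $A$. By Lemma~\ref{lem:standard}, each of these
$b(b+1)$ elements must be read with probability at least $1/3$.

3. Given a graph on $h$ vertices, take $n=(4d+1)h$ and identify the vertices with
the signs. Let $D_{uv}=4$ for edges and $D_{uv}=9$ for nonedges. A standard
configuration is a cut, and its number of errors is $\binom h2$ minus the size of
the cut. By Lemma~\ref{lem:standard}, an optimal configuration gives a maximum
cut. Take $k=h^2$, or $\eps=1/h^2$. In the latter case $\eps\opt<1$, so the output
is optimal.
\end{proof}

For Turing machines, the conclusion of the third part contradicts the randomized
exponential time hypothesis. This follows from the sparsification lemma~\cite{IPZ}
and the standard linear-size reduction from 3-SAT to Max-Cut, see~\cite{PY}.

\begin{remark}
Two features of Theorem~\ref{thm:main} cannot be avoided. First, it returns the
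corrected points but not the positions of the errors. Locating one error hidden
at a random position requires reading $\Omega(n^2)$ elements. Second, it reads
adaptively. Put $u$ at $\mathbf e_1$, $v$ at $\pm\mathbf e_1$, and all other points
at $0$. The two \EDM s differ only in $D_{uv}$. So a set of elements chosen in
advance must contain each pair with probability at least $1/3$, even when there
are no errors.
\end{remark}

\section{Conclusion}
\label{sect:concl}

We have shown that, in fixed dimension, an arbitrary matrix can be corrected to an
\EDM{} with nearly the fewest changes by a randomized algorithm that takes time
$n\polylog n$ on a real RAM. The number of elements read is also polynomial in $d$
and $1/\eps$. When $k$ changes are known to suffice, an exact solution costs an
additional $2^{O(\sqrt k\log k)}$ steps. Both results come from the fact that all
but $O(d^2\sqrt k)$ points of an optimal configuration can be placed and
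recognized quickly.

Some questions remain. We have not optimized the powers of $d$ and $\log n$, and a
factor $\log k$ separates the exponents in Theorems~\ref{thm:exact}
and~\ref{thm:lower}. The reduction of Section~\ref{sect:reduce} needs only linear
algebra and sampling, but the placement of the free points uses real algebraic
geometry, and we report no numerical tests. Finally, our analysis treats the
correct elements as exact. It would be useful to have a version of the layers that
tolerates small noise in every element in addition to the gross errors.

\end{document}
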